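\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\newcommand{\F}{\mathcal F}
\newcommand{\Flc}{\mathcal F_{\rm lc}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemma*}{Lemma}

\begin{document}

\title{The cost of dropping normality from\\ adaptive multigroup confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multigroup FAB intervals of Yu and Hoff have the nominal coverage
rate for each of $p$ groups, and under a hierarchical normal model
their expected width approaches that of an oracle. The coverage
guarantee requires normal errors. We determine the cost of extending
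it to the medians of groups whose i.i.d.\ errors follow a common but
arbitrary distribution. The group size $n\geq 2$ is fixed, and cost is
measured by excess expected width at a fixed hierarchical normal model
with positive variance components.

If coverage is to be at least nominal, the smallest possible excess
has exact order $p^{-1/3}(\log p)^{-1/6}$. In particular, two
observations per group are enough for finite-sample, distribution-free
intervals to reach the normal-theory oracle width in the limit. If
coverage is to be constant, that is, equal to the nominal rate for
every error distribution, the excess is bounded away from zero however
many groups there are. The obstruction comes from the complex zeros of
the error function. Both lower bounds hold even if coverage is only
required for smooth log-concave errors.
\end{abstract}

\section{Introduction}
Many studies collect a few observations from each of a large number of
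groups. A basic model for such data is
\begin{equation}
Y_{i,j}=\theta_j+\epsilon_{i,j},\qquad i=1,\ldots,n,\quad j=1,\ldots,p,
\label{eqn:model}
\end{equation}
where the errors are i.i.d.\ from a distribution $F$. For normal $F$,
\citet{yu_hoff} showed that an interval for $\theta_j$ can borrow from
the other groups at no expense in group-specific coverage. Their
``frequentist assisted by Bayes'' (FAB) intervals cover $\theta_j$ with
probability $1-\alpha$ at every $\bs\theta=(\theta_1,\ldots,\theta_p)$.
If the $\theta_j$'s are a sample from a normal population, the expected
width converges as $p\to\infty$ to that of the Bayes-optimal interval
of \citet{pratt63}. This limit cannot be lowered, so the natural way to
strengthen the result is to enlarge the set of distributions for which
the coverage statement holds.

Normality of the $\theta_j$'s plays no part in that statement, but
normality of the errors does. It is also the assumption that is hardest
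to excuse, since borrowing is most useful when $n$ is too small for the
central limit theorem to help. In this article we ask what it costs to
remove it. The argument of \citet{bahadur_savage} rules out informative
intervals for means when $F$ is unrestricted, so we take $F$ to have
median zero. Then $\theta_j$ is a group median, and is still the group
mean if the errors are normal.

One might expect the cost to be very high. At the 95\% level the
sign-test interval is unbounded unless $n\geq 6$, and for smaller $n$ no
translation-equivariant single-sample interval with finite endpoints is
valid \citep{zinovev}. The other groups, however, carry information
about $F$. Call the excess of a procedure's expected width over Pratt's,
under a hierarchical normal model with positive variance components, its
regret. For fixed $n\geq 2$ we obtain two answers.
\begin{enumerate}
\item Among procedures with coverage \emph{at least} $1-\alpha$ for
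every group, every $\bs\theta$ and every $F$, the smallest regret has
exact order
\begin{equation}
r=r_p=p^{-1/3}(\log p)^{-1/6}.
\label{eqn:rate}
\end{equation}
\item Among procedures with coverage \emph{equal to} $1-\alpha$, the
regret is bounded below by a positive constant that does not depend on
$p$.
\end{enumerate}
So once normality is dropped, asymptotic optimality can be kept, but
only by giving up constant coverage. Both lower bounds use only smooth
log-concave error densities, and both apply to procedures tailored to
the parameters of the normal model. The procedure that attains
(\ref{eqn:rate}) does not use those parameters.

FAB intervals have been developed for regression coefficients
\citep{hoff_yu}, small areas \citep{burris_hoff} and heavy-tailed priors
\citep{cortinovis_caron}, in each case with a parametric sampling model.
\citet{bersson_hoff} have an aim close to ours, namely nonparametric
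group-specific coverage with optimality under a normal working model.
Their target is a future observation, for which exchangeability
supplies the guarantee. The robust and nonparametric empirical Bayes
intervals of \citet{armstrong} and \citet{xie} control coverage on
average across groups. For one large sample with known bounded support,
\citet{romano_wolf} combine finite-sample coverage of the mean with
asymptotic efficiency.

Our upper bounds rest on the observation of \citet{kotlarski} that
duplicate measurements can identify an error distribution. Estimators
for such data were studied by \citet{li_vuong} and \citet{hall_yao}, and
\citet{kato} give asymptotically valid confidence bands for the latent
density under moment and smoothness conditions. We need a one-sided
bound that holds with no such conditions, which is closer in spirit to
the stability results for Cram\'er's theorem in \citet{bobkov}. We know
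of no earlier upper or lower bound for the regret problem considered
here.

Section 2 reviews Pratt's interval and relates regret to hypothesis
testing. Section 3 gives the two lower bounds. Section 4 constructs a
rate-optimal procedure, shows that the standard interval can be
protected more cheaply, and obtains confidence regions that are also
asymptotically optimal for a large class of non-normal models. Section 5
is a discussion, and the proofs are collected in an appendix.

\section{FAB intervals and regret}
Throughout, $n\geq 2$ and $\alpha\in(0,1)$ are fixed. We write $\phi$,
$\Phi$ and $z_a$ for the standard normal density, CDF and $a$-quantile.
Let $\F$ be the set of all distributions with $F(0-)\leq 1/2\leq F(0)$,
and let $\Flc$ consist of those that have a positive, infinitely
differentiable, log-concave density. A multigroup procedure
$\bs C=\{C^1,\ldots,C^p\}$ assigns a region $C^j(\bs Y)\subset\mathbb R$
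to each group, with $1(\theta\in C^j(\bs y))$ jointly measurable. We call
it \emph{valid} over a class of error distributions if
\begin{equation}
\Pr(\theta_j\in C^j(\bs Y)\mid\bs\theta,F)\geq 1-\alpha
\label{eqn:valid}
\end{equation}
for all $j$, all $\bs\theta\in\mathbb R^p$ and all $F$ in the class. It
has \emph{constant coverage} over the class if (\ref{eqn:valid}) is
always an equality. Our lower bounds allow randomized procedures, and our
constructions are not randomized.

The hierarchical normal model with parameter $\psi=(\mu,\tau^2,\sigma^2)$
has $F=N(0,\sigma^2)$ and $\theta_1,\ldots,\theta_p\sim$ i.i.d.\
$N(\mu,\tau^2)$, independently of the errors. We always assume
$\tau^2>0$ and $\sigma^2>0$. The risk of $\bs C$ is
$R(\bs C,\psi)=p^{-1}\sum_j\E_\psi|C^j|$, where $|\cdot|$ is Lebesgue
measure.

It is convenient to describe Pratt's interval by the center and
half-width of its acceptance regions. Put $\bar\sigma=\sigma/\sqrt n$ and
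$x_\theta=\bar\sigma(\theta-\mu)/\tau^2$, and let $h(a,x)>0$ solve
$\Phi(x+h)-\Phi(x-h)=1-a$. The FAB $z$-interval with error rate $a$ is
\begin{equation}
C_{a,\psi}(\bar y)=\left\{\theta:\left|\frac{\bar y-\theta}{\bar\sigma}
 -x_\theta\right|\leq h(a,x_\theta)\right\}.
\label{eqn:fab}
\end{equation}
The oracle risk is $R^*(\psi)=\E_\psi|C_{\alpha,\psi}(\bar Y_j)|$, and the
regret of $\bs C$ is $R(\bs C,\psi)-R^*(\psi)$.

Fix a group $j$ and a candidate value $\theta$. Let $\kappa$ be the
probability, given the data, that $\theta\in C^j$, and let
$\kappa^*=1(\theta\in C_{\alpha,\psi}(\bar Y_j))$. As in \citet{pratt61},
Fubini's theorem gives
\begin{equation}
\E_\psi|C^j|-R^*(\psi)=\int e(\theta)\,d\theta,\qquad
e(\theta)=\E_\psi[\kappa-\kappa^*].
\label{eqn:pratt}
\end{equation}
Let $P_\theta$ be the distribution of the data under the hierarchical
normal model given $\theta_j=\theta$, with expectation $\E_\theta$ and
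$L^2$ norm $\|\cdot\|$. Let $\bs Y_{-j}$ denote the data from the other
groups. A test with small $e(\theta)$ must resemble Pratt's test:

\begin{lemma}
If $\E_\theta\kappa\geq 1-\alpha$ then $e(\theta)\geq 0$. If in addition
$\theta\in J=[\mu+\sigma,\mu+2\sigma]$, then with
$V=\E_\theta[\,|\kappa-\kappa^*|\mid\bs Y_{-j}]$,
\[
\E_\theta[\kappa-\kappa^*]\leq A\,e(\theta),\qquad
\|V\|\leq A\,e(\theta)^{1/2},\qquad
\|\kappa-\kappa^*\|\leq A\,e(\theta)^{1/4},
\]
where $A$ depends only on $(n,\alpha,\psi)$.
\label{lemma:excess}
\end{lemma}

\section{Lower bounds on the regret}
\subsection{Valid procedures}
For $\theta\neq\mu$ the test inverted in (\ref{eqn:fab}) is biased, so its
power function has a nonzero slope at the null value. Now add to the
normal error density a small, rapidly oscillating ripple that moves the
median by $m$ while leaving the distribution of a sample mean almost
unchanged. Relative to the new median the sample mean is displaced by
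$-m$, and the level of the test changes by a multiple of $m$.

The other groups see very little of the ripple. Its first-order effect
is smoothed away by their unknown locations, so it shows up only when two
errors from one group both fall in it. The resulting $\chi^2$ divergence
is at most of order $m^4\sqrt{\log p}$ per group. A valid test must
therefore either be conservative or react strongly to weak evidence, and
Lemma \ref{lemma:excess} puts a price on each.

\begin{theorem}
For each $\psi$ there are $c>0$ and $p_0$, depending only on
$(n,\alpha,\psi)$, such that for $p\geq p_0$ every procedure valid over
$\Flc$ satisfies
\[
R(\bs C,\psi)-R^*(\psi)\geq c\,p^{-1/3}(\log p)^{-1/6}.
\]
\label{thm:lower}
\end{theorem}

\subsection{Constant coverage}
Constant coverage over $\Flc$ is compatible with finite risk. For
example, when $2^{1-n}\leq\alpha$ the randomized sign-test interval has
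both properties. It is not compatible with asymptotic optimality:

\begin{theorem}
For each $\psi$ there is a $c>0$, depending only on $(n,\alpha,\psi)$,
such that for every $p$, every procedure with constant coverage over
$\Flc$ satisfies $R(\bs C,\psi)-R^*(\psi)\geq c$.
\label{thm:constant}
\end{theorem}

The reason is that constant coverage is a polynomial identity in the
error density, and so it persists for complex-valued densities that give
mass $1/2$ to each half-line. These include $\phi(x-\zeta)$ for every
complex root $\zeta$ of $\Phi(\zeta)=1/2$. Taking $\sigma=1$, we deduce
that the power function of each test, continued to the complex plane,
equals $\alpha$ at every $\theta+\zeta$. This constraint does not weaken
as $p$ grows, and Pratt's test violates it. The use of complex parameter
values to restrict similar tests goes back to \citet{linnik}.

\section{Distribution-free FAB intervals}
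\subsection{A rate-optimal procedure}
Our procedure is an empirical FAB interval whose nominal error rate is
adjusted by a statistic computed from the other groups. The adjustment
has to dominate, in expectation, the distance from $F$ to normality.

Suppose that standardized errors have characteristic function $\chi$ and
standardized group locations have characteristic function $\gamma$. Two
observations from one group then have characteristic function
\begin{equation}
B(s,t)=\gamma(s+t)\chi(s)\chi(t).
\label{eqn:B}
\end{equation}
Under the normal model with $\tau^2/\sigma^2=\rho$ this is
$B_\rho(s,t)=\exp\{-[\rho(s+t)^2+s^2+t^2]/2\}$, and $\chi$ satisfies
$\chi(t+1)=c_t\chi(t)$ with $c_t=e^{-t-1/2}$. The latter is a difference
analogue of the equation $\chi'=-t\chi$ used for normal approximation by
\citet{tikhomirov}. Its merit here is that the squared residual
$|\chi(t+1)-c_t\chi(t)|^2$ is linear in $B$ once $\gamma(1)$ is given. With
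$r$ as in (\ref{eqn:rate}), $\delta=p^{-1/2}\log p$ and
$T=(\tfrac15\log p)^{1/2}$, we therefore define
\[
Q_\rho(B)=T^{-1/3}\int_T^{1/r}\Re\left\{B(t+1,-t-1)
 -2c_te^{\rho/2}B(t+1,-t)+c_t^2B(t,-t)\right\}t^{-2/3}\,dt .
\]

\begin{lemma}
There are absolute constants $K$ and $p_1$ such that the following holds
for $p\geq p_1$. Let $H\in\F$ have characteristic function $\chi$, let
$\gamma$ be any characteristic function, and let $0<\rho\leq\log\log p$.
If the function (\ref{eqn:B}) satisfies $|B-B_\rho|\leq 2\delta$ on
$[-p,p]^2$, then
\[
\|H-\Phi\|_\infty+r\leq K\{r+Q_\rho(B)/r\}.
\]
\label{lemma:stable}
\end{lemma}

The right side is affine in $B$, so it has an unbiased estimate. To
construct an interval for group $j$, take two disjoint sets of
$N=\lfloor(p-1)/2\rfloor$ other groups. From the first compute the ANOVA
estimate $\hat\psi$: the grand mean $\hat\mu$, the pooled variance
$\hat\sigma^2$, and $\hat\tau^2$, the sample variance of the group means
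minus $\hat\sigma^2/n$. Let $\hat\rho=\hat\tau^2/\hat\sigma^2$. From the
second set compute $X_{i,k}=(Y_{i,k}-\hat\mu)/\hat\sigma$ and
\[
\hat B(s,t)=\frac1N\sum_k e^{\ii(sX_{1,k}+tX_{2,k})},\qquad
S=2nK\{r+Q_{\hat\rho}(\hat B)/r\},\qquad
D=\max_k|Y_{1,k}-Y_{2,k}|.
\]
Then check, in order, whether
\begin{enumerate}
\item[(a)] $\hat\sigma>0$ and $0<\hat\rho\leq\log\log p$;
\item[(b)] $|\hat B-B_{\hat\rho}|\leq\delta$ on $[-p,p]^2$;
\item[(c)] $|S|\leq\min(\alpha,1-\alpha)/2$,
\end{enumerate}
and report
\begin{equation}
C^j=\begin{cases}
C_{\alpha-S,\hat\psi}(\bar Y_j)&\text{if (a), (b) and (c) hold,}\\
[\bar Y_j-D,\ \bar Y_j+D]&\text{otherwise.}
\end{cases}
\label{eqn:proc}
\end{equation}
This procedure, and the others in this section, are understood to report
the whole line when $p$ is below a threshold depending only on
$(n,\alpha)$.

\begin{theorem}
The interval procedure (\ref{eqn:proc}) is valid over $\F$ for every $p$.
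For each $\psi$, as $p\to\infty$,
\[
R(\bs C,\psi)-R^*(\psi)=O\big(p^{-1/3}(\log p)^{-1/6}\big).
\]
\label{thm:upper}
\end{theorem}

Together with Theorem \ref{thm:lower}, this identifies the order of the
optimal regret for every class between $\Flc$ and $\F$. The rate comes
from a balance. Under the normal model $S$ has mean of order $r$ and
variance at most of order $1/(pTr^2)$. Expected width is a smooth function
of the nominal level, so the regret is at most of the order of their sum,
and the two terms agree when $r^3\asymp 1/(pT)$. For this calculation it
matters that $S$ is allowed to be negative: the reported interval may
have a nominal coverage rate below $1-\alpha$, although its actual
coverage rate is never below $1-\alpha$.

\subsection{Comparison to the standard interval}
The size of the regret is due to the use of biased tests. The coverage of
an interval centered at $\bar Y_j$ is affected only to second order by a
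small displacement of the median, and such an interval can be protected
at a smaller cost relative to its own limiting width.

\begin{proposition}
Let $a=\alpha-p^{-1/2}(\log p)^4$. The procedure that reports
$\bar Y_j\pm z_{1-a/2}\hat\sigma/\sqrt n$ if (a) and (b) hold, and
$[\bar Y_j-D,\bar Y_j+D]$ otherwise, is valid over $\F$. For each $\psi$
its risk is $2\bar\sigma z_{1-\alpha/2}+O(p^{-1/2}(\log p)^4)$.
\label{prop:standard}
\end{proposition}

\subsection{Optimality for non-normal models}
Procedure (\ref{eqn:proc}) is wide when the data are visibly non-normal.
This can be repaired if regions other than intervals are allowed. Suppose
the errors have distribution $F$ and the $\theta_j$'s are i.i.d.\ from
$G$. Let $\mathcal M$ be the set of pairs $(F,G)$ such that $F$ has a
density and has zero as its only median, $G$ is not a point mass, and both
have finite means and nowhere-vanishing characteristic functions. Writing
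$\bs Y_j\in\mathbb R^n$ for the data from group $j$, define
\[
R^*(F,G)=\int\beta(\theta)\,d\theta,\qquad
\beta(\theta)=\inf\{\Pr(\bs Y_j-\theta\bs 1\in A\mid F,G):F^n(A)\geq1-\alpha\}.
\]
By Fubini's theorem and the Neyman--Pearson lemma, this is a lower bound
on the risk of any procedure valid at $F$, even one that is given $F$ and
$G$. It equals $R^*(\psi)$ in the normal case.

\begin{theorem}
There is a confidence region procedure, valid over $\F$ for every $p$,
whose risk converges to $R^*(F,G)$ for each $(F,G)\in\mathcal M$ and whose
regret is $O(p^{-1/3}(\log p)^{-1/6})$ for each $\psi$.
\label{thm:general}
\end{theorem}

\section{Discussion}
With many groups and a common error distribution, normality can be treated
like the prior in a FAB procedure, as a working assumption that affects
width but not validity. The asymptotic width is unchanged, and the price
is of order $p^{-1/3}(\log p)^{-1/6}$. What cannot be retained along with
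that width is equality in the coverage statement. Under normal errors the
distinction between constant and conservative coverage has no effect on
the best limiting risk, whereas over $\Flc$ it decides whether the oracle
can be reached at all.

Our results concern orders of magnitude at fixed $(n,\alpha,\psi)$. We have
not evaluated $K$ or the thresholds on $p$, and the procedures of Section
4 would need to be tuned before use with a moderate number of groups. The
assumption that the groups share one error distribution is what permits
borrowing, and we have not relaxed it. The leading constant of the optimal
regret, the size of the gap in Theorem \ref{thm:constant}, and the optimal
rates at non-normal pairs $(F,G)$ remain to be found.

\appendix
\section*{Appendix: Proofs}
We write $x\lesssim y$ if $x$ is at most a constant times $y$. Constants
never depend on $p$ or on the procedure being bounded. They are absolute in
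the smoothing lemma and in the proof of Lemma \ref{lemma:stable}, depend
only on $(n,\alpha)$ in proofs of validity, and may otherwise also depend on
the model at which risk is evaluated. Except in the proofs of Lemma
\ref{lemma:excess} and Theorem \ref{thm:constant}, $p$ is taken to be large.

\begin{proof}[Proof of Lemma \ref{lemma:excess}]
Under $P_\theta$, $Z=(\bar Y_j-\theta)/\bar\sigma$ is standard normal and
independent of $\bs Y_{-j}$. The likelihood ratio of the hierarchical normal
model to $P_\theta$ is
\[
\Lambda=k_\theta\exp\left\{\frac{\tau^2(Z-x_\theta)^2}{2(\bar\sigma^2+\tau^2)}\right\},
\]
with $k_\theta$ positive and continuous. Thus
$\kappa^*=1(\Lambda\leq\lambda)$ for a positive continuous
$\lambda=\lambda(\theta)$, and
\[
e(\theta)=\E_\theta[\,|\Lambda-\lambda|\,|\kappa-\kappa^*|\,]
 +\lambda\,\E_\theta[\kappa-\kappa^*].
\]
Both terms are nonnegative, which gives $e(\theta)\geq0$ and the first
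inequality. For the second we use a margin argument as in \citet{tsybakov}.
As a function of $Z$, $\Lambda$ crosses $\lambda$ at two points, with slopes
bounded away from zero for $\theta\in J$. Hence there is an $A'$ with
$P_\theta(|\Lambda-\lambda|\leq u)\leq A'u$ for all $u\geq0$ and
$\theta\in J$, and so
\[
\E_\theta[\,|\Lambda-\lambda|\,|\kappa-\kappa^*|\mid\bs Y_{-j}]\geq u(V-A'u).
\]
Taking $u=V/(2A')$ gives $\|V\|^2\leq4A'e(\theta)$. Finally,
$\|\kappa-\kappa^*\|^2\leq\E_\theta V\leq\|V\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
After an affine change of the data we may take $\mu=0$ and $\sigma=1$. By
(\ref{eqn:pratt}) and Lemma \ref{lemma:excess}, it is enough to show that
$e(\theta)\gtrsim r$ uniformly over $\theta\in J$.

Let $\nu\geq0$ be a smooth function supported in $(1,2)$ with
$\int\nu(t)t^{-1}dt=1$. Then $g_0(x)=\int\sin(tx)\nu(t)\,dt$ is an odd
Schwartz function with $\int_0^\infty g_0=1$. Put
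\[
v=\frac{\tau^2}{1+n\tau^2},\qquad U=\left(\frac{4\log p}{v}\right)^{1/2},\qquad
g(x)=rUg_0(Ux),\qquad f=\phi\cdot(1+g).
\]
All frequencies in $g$ exceed $U$, so
\begin{equation}
|\E g(X)|\lesssim e^{-vU^2/2}=p^{-2}
\quad\text{for every normal $X$ with variance at least $v$.}
\label{eqn:smoothed}
\end{equation}
The function $g$ is odd, and $g$, $g'$ and $g''$ tend to zero uniformly.
Hence $f$ is a positive, smooth, log-concave probability density. Since
$\int_0^\infty\phi g\sim r\phi(0)$, its median $m$ satisfies $m\sim r$.

Let $\tilde P$ be the distribution of the data when the errors have density
$f(\cdot+m)$, $\theta_j=\theta$, and the other $\theta_k$'s are i.i.d.\
$N(m,\tau^2)$. This error distribution is in $\Flc$, so
$\tilde\E\kappa\geq1-\alpha$. Write $d\tilde P/dP_\theta=L_jL_{-j}$, the
factors belonging to group $j$ and to the rest. From
$f(x+m)/\phi(x)=e^{-mx-m^2/2}\{1+g(x+m)\}$ we get
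\begin{equation}
\|L_j-1\|\lesssim rU.
\label{eqn:own}
\end{equation}

In each other group the shifts by $m$ cancel, and the likelihood ratio is
\[
L(\bs y)=\E\Big[\prod_{i=1}^n\{1+g(y_i-\xi)\}\ \Big|\ \bs y\Big],
\]
where $\xi$ has the normal-model posterior distribution of the group mean,
whose variance is $v$. Expand the product. Terms with one factor of $g$ are
$O(p^{-2})$ by (\ref{eqn:smoothed}). The posterior density is bounded and
$|g|\leq1$, so a term with factors indexed by $i\neq i'$, and possibly
others, is bounded in absolute value by a constant times
\[
\int|g(y_i-\xi)g(y_{i'}-\xi)|\,d\xi=r^2U\,\Gamma(U(y_i-y_{i'})),\qquad
\Gamma(u)=\int|g_0(x+u)g_0(x)|\,dx .
\]
As $\Gamma$ is square integrable and $y_i-y_{i'}\sim N(0,2)$, this bound has
second moment $O(r^4U)$. Since $pr^3U$ is constant,
\begin{equation}
\|L_{-j}-1\|^2=(1+\|L-1\|^2)^{p-1}-1\lesssim pr^4U\lesssim r.
\label{eqn:others}
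\end{equation}

Next we evaluate $\tilde\E\kappa^*$. Under $\tilde P$,
$Z=\sqrt n(\bar X-m)$ with $X_1,\ldots,X_n\sim$ i.i.d.\ $f$. Expand their
joint density $\prod\phi(x_i)\{1+g(x_i)\}$. Terms with two or more factors of
$g$ have $L^1$ norm $O(r^2)$, because $\int\phi|g|\lesssim r$. Terms with one
factor change the distribution of $\bar X$ by $O(p^{-2})$ in total variation.
This follows from (\ref{eqn:smoothed}), because a standard normal observation
has conditional variance $1-1/n>v$ given the sample mean. So with
$h=h(\alpha,x_\theta)$,
\[
\tilde\E\kappa^*=\Phi(x_\theta+h+\sqrt n\,m)-\Phi(x_\theta-h+\sqrt n\,m)+O(r^2).
\]
On $J$ we have $x_\theta>0$, and $\phi(x_\theta-h)-\phi(x_\theta+h)$ is
bounded below by a positive constant. Therefore
$1-\alpha-\tilde\E\kappa^*\gtrsim r$.

We finish with the Cauchy--Schwarz inequality, in the manner of
\citet{chapman_robbins}. By Lemma \ref{lemma:excess}, (\ref{eqn:own}),
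(\ref{eqn:others}) and the independence of $L_j$ and $L_{-j}$,
\begin{align*}
r\lesssim\tilde\E[\kappa-\kappa^*]
&=\E_\theta[(\kappa-\kappa^*)\{1+(L_{-j}-1)+(L_j-1)L_{-j}\}]\\
&\leq\E_\theta[\kappa-\kappa^*]+\|V\|\,\|L_{-j}-1\|
  +\|\kappa-\kappa^*\|\,\|L_j-1\|\,\|L_{-j}\|\\
&\lesssim e(\theta)+\{r\,e(\theta)\}^{1/2}+e(\theta)^{1/4}\,rU .
\end{align*}
If $e(\theta)>r$ there is nothing to prove. Otherwise the last term is $o(r)$
and the first is at most the second, so that $e(\theta)\gtrsim r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
Again take $\mu=0$, $\sigma=1$ and $\theta\in J$. For a vector $\bs\theta$
with $\theta_j=\theta$ and a complex-valued $f\in L^1(\mathbb R)$, let
\[
\Pi(f)=\int\{\kappa(\bs y)-(1-\alpha)\}\prod_{i,k}f(y_{i,k}-\theta_k)\,d\bs y .
\]
Let $g_1,g_2$ be real, smooth, compactly supported functions that integrate
to zero over each of $(-\infty,0)$ and $(0,\infty)$. For small real $a_1,a_2$,
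the function $\phi+a_1g_1+a_2g_2$ is the density of a member of $\Flc$. The
polynomial $(a_1,a_2)\mapsto\Pi(\phi+a_1g_1+a_2g_2)$ thus vanishes near the
origin of $\mathbb R^2$, hence identically, and in particular at $(1,\ii)$.
The functions $\phi+g_1+\ii g_2$ are dense among the $f\in L^1$ with integral
$1/2$ over each half-line, and $\Pi$ is continuous on $L^1$. So $\Pi(f)=0$ for
every such $f$.

If $\zeta\in\mathbb C$ and $\Phi(\zeta)=1/2$, then $f(x)=\phi(x-\zeta)$ is such
a function. Integrate the identity $\Pi(f)=0$ over each $\theta_k$, $k\neq j$,
against the integrable function $\tau^{-1}\phi((\theta_k+\zeta)/\tau)$. Group
$k$ then contributes the factor
\[
\int\prod_i\phi(y_{i,k}-\theta_k-\zeta)\,\tau^{-1}\phi((\theta_k+\zeta)/\tau)\,d\theta_k .
\]
This is an entire function of $\zeta$ that is constant on the real line, so it
equals the density of group $k$ under the hierarchical normal model. Group $j$
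contributes its density under $P_\theta$ multiplied by
$L_\zeta=\exp(\sqrt n\,\zeta Z-n\zeta^2/2)$. Since $\E_\theta L_\zeta=1$,
\begin{equation}
\E_\theta[\kappa L_\zeta]=1-\alpha\qquad\text{whenever }\Phi(\zeta)=1/2 .
\label{eqn:zeros}
\end{equation}

For Pratt's test, with $u_\pm=x_\theta\pm h(\alpha,x_\theta)$,
\[
\E_\theta[\kappa^*L_\zeta]=\Phi(u_+-\sqrt n\,\zeta)-\Phi(u_--\sqrt n\,\zeta).
\]
We use two facts about the error function \citep[Sections 7.12 and 7.13]{olver}.
First, $\Phi(-\zeta)\sim\phi(\zeta)/\zeta$ as $|\zeta|\to\infty$, uniformly in
$|\arg\zeta|\leq\pi/2$. Second, $\Phi(\zeta)=1/2$ has a sequence of roots with
$|\zeta|\to\infty$ and $\arg\zeta\to\pi/4$. Along this sequence
$|e^{-\zeta^2/2}|\asymp|\zeta|$, and therefore
\[
|\Phi(u-\sqrt n\,\zeta)|\asymp|\zeta|^{n-1}\exp(\sqrt n\,u\Re\zeta)
\]
uniformly over bounded real $u$. On $J$, both $u_+$ and $u_+-u_-$ are bounded
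below by positive constants. Hence $|\E_\theta[\kappa^*L_\zeta]|\to\infty$
uniformly on $J$. Fix a root $\zeta$, depending only on $(n,\alpha,\psi)$, for
which this modulus is at least 2 on $J$. By (\ref{eqn:zeros}) and Lemma
\ref{lemma:excess},
\[
1\leq|\E_\theta[(\kappa-\kappa^*)L_\zeta]|\leq A\,e(\theta)^{1/4}\,\|L_\zeta\|
 =A\,e(\theta)^{1/4}\exp(n|\zeta|^2/2).
\]
Thus $e(\theta)$ is bounded below on $J$ by a positive constant free of $p$,
and (\ref{eqn:pratt}) completes the proof.
\end{proof}

The upper bounds need a form of Esseen's smoothing inequality whose weight is
bounded at the origin.

\begin{lemma*}
Let $\chi_0(t)=e^{-t^2/2}$. For any distribution $H$ with characteristic
function $\chi$, and any $M\geq1$,
\begin{equation}
\|H-\Phi\|_\infty\lesssim\int_0^M|\chi(t)-\chi_0(t)|\min(M,1/t)\,dt+1/M .
\label{eqn:esseen}
\end{equation}
\end{lemma*}

\begin{proof}
For a bounded interval $I$, Selberg's construction \citep{vaaler} gives
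continuous integrable functions $k_-\leq1_I\leq k_+$ whose Fourier transforms
$\int e^{\ii tx}k_\pm(x)\,dx$ vanish for $|t|>M$, with
$\int|k_\pm-1_I|=2\pi/M$. If $I\subset[-M,M]$, these transforms are bounded on
$[-M,M]$ by $\min(2M,2/|t|)+2\pi/M\lesssim\min(M,1/|t|)$. By Fourier inversion,
the probabilities of $I$ under $H$ and $\Phi$ differ by at most a constant times
the right side of (\ref{eqn:esseen}). The case $I=[-M,M]$ gives a bound of the
same order for the mass of $H$ outside $[-M,M]$, and the result follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:stable}]
Let $\eta=\delta\sqrt{\log p}$, so that $e^{\rho/2}\delta\leq\eta$. Since
$B(t,-t)=|\chi(t)|^2$,
\begin{equation}
\big|\,|\chi(t)|^2-\chi_0(t)^2\big|\leq2\delta,\qquad|t|\leq p .
\label{eqn:modulus}
\end{equation}

We begin with frequencies in $[0,1]$, where $\chi$ has no zeros. Let
$\vartheta$ be its continuous argument there, with $\vartheta(0)=0$, and let
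$b=\vartheta(1)$. Replace $\chi(t)$ by $\chi(t)e^{-\ii bt}$ and $\gamma(t)$ by
$\gamma(t)e^{\ii bt}$. This leaves $B$ unchanged. From now on $\chi$ is the
characteristic function of $H(\cdot+b)$, and $\vartheta(0)=\vartheta(1)=0$. On
the triangle $s,t\geq0$, $s+t\leq1$ we have $B/B_\rho=1+O(\eta)$, so
\[
\frac{\chi(s)\chi(t)}{\chi(s+t)}=\frac{B(s,t)}{B(s+t,0)}=e^{st}\{1+O(\eta)\}.
\]
By continuity, $|\vartheta(s)+\vartheta(t)-\vartheta(s+t)|\lesssim\eta$ on the
triangle. We apply the doubling argument of \citet{hyers}. Let $\vartheta^*$ be
the maximum of $|\vartheta|$ on $[0,1]$. For $t\leq1/2$, taking $s=t$ gives
$|\vartheta(t)|\leq\vartheta^*/2+O(\eta)$. Taking $s=1-t$ extends this to
$t\geq1/2$. Hence $\vartheta^*\lesssim\eta$. With (\ref{eqn:modulus}) this shows
that $\Delta=\chi-\chi_0$ is $O(\eta)$ on $[0,1]$, and that
\[
\omega=e^{\rho/2}\gamma(1)=\frac{B(1,0)}{B_\rho(1,0)}\,\frac{\chi_0(1)}{\chi(1)}
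 =1+O(\eta).
\]

Now let $0\leq t\leq p-1$. Since
$e^{\rho/2}B(t+1,-t)=\omega\chi(t+1)\overline{\chi(t)}$,
\begin{equation}
\chi(t+1)\overline{\chi(t)}=c_t\chi_0(t)^2+O(\eta).
\label{eqn:cross}
\end{equation}
Define
\begin{equation}
d(t)=\chi(t+1)-c_t\chi(t)=\Delta(t+1)-c_t\Delta(t).
\label{eqn:recursion}
\end{equation}
By (\ref{eqn:modulus}) and (\ref{eqn:cross}), both $|d(t)|^2$ and
$d(t)\overline{\chi(t)}$ are $O(\eta)$. If $\chi_0(t)^2\geq\eta$ then
$|\chi(t)|^2\geq\chi_0(t)^2/2$. It follows that
$|d(t)|\lesssim\min(\eta e^{t^2/2},\eta^{1/2})$. This bound is nondecreasing in
$t$ and $c_t\leq e^{-1/2}$, so iterating (\ref{eqn:recursion}) from $[0,1]$ gives
\begin{equation}
|\Delta(t)|\lesssim\min(\eta e^{t^2/2},\eta^{1/2}),\qquad0\leq t\leq p .
\label{eqn:pointwise}
\end{equation}
In particular,
\begin{equation}
\int_0^{T+1}|\Delta(t)|\min(1/r,1/t)\,dt\leq p^{-2/5+o(1)}\lesssim r .
\label{eqn:low}
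\end{equation}

For higher frequencies we use
$Q^\circ=T^{-1/3}\int_T^{1/r}|d(t)|^2t^{-2/3}dt$. The real part appearing in
the definition of $Q_\rho(B)$ equals
$|d(t)|^2-2c_t\Re\{(\omega-1)\chi(t+1)\overline{\chi(t)}\}$. So by
(\ref{eqn:cross}),
\begin{equation}
|Q_\rho(B)-Q^\circ|\lesssim\eta(e^{-T^2}+\eta)=p^{-7/10+o(1)}=o(r^2).
\label{eqn:Qclose}
\end{equation}
Since $\int_T^\infty t^{-4/3}dt=3T^{-1/3}$, the Cauchy--Schwarz inequality gives
$\int_T^{1/r}|d(t)|t^{-1}dt\leq(3Q^\circ)^{1/2}$. Let
$I=\int_{T+1}^{1/r}|\Delta(t)|t^{-1}dt$. By (\ref{eqn:recursion}) and
(\ref{eqn:low}),
\[
I\leq\int_T^{1/r-1}|\Delta(t+1)|\,t^{-1}dt\leq(3Q^\circ)^{1/2}+e^{-1/2}\{I+O(r)\}.
\]
Thus $I\lesssim r+\sqrt{Q^\circ}$, and (\ref{eqn:esseen}) with $M=1/r$ shows that
$\varepsilon=\|H-\Phi(\cdot-b)\|_\infty\lesssim r+\sqrt{Q^\circ}$.

Because $H$ has median zero,
\begin{equation}
|\Phi(-b)-1/2|\leq\varepsilon .
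\label{eqn:median}
\end{equation}
Hence $\|\Phi(\cdot-b)-\Phi\|_\infty=2\Phi(|b|/2)-1\leq2\varepsilon$ and
$\|H-\Phi\|_\infty\leq3\varepsilon$. Using (\ref{eqn:Qclose}) in the last step,
\[
\|H-\Phi\|_\infty+r\lesssim r+\sqrt{Q^\circ}\lesssim r+Q^\circ/r
 \leq2\{r+Q_\rho(B)/r\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first record some properties of (\ref{eqn:fab}). The definition of $h$ implies
$z_{1-a}\leq h(a,x)-|x|\leq z_{1-a/2}$. For $a$ in a compact subset of $(0,1)$,
the $h$-derivative $\phi(x+h)+\phi(x-h)$ of the defining equation is therefore
bounded away from zero. Implicit differentiation shows that $h$ is smooth, with
bounded first and second derivatives, and that $|\partial h/\partial x|<1$. The
two functions $\theta\mapsto\theta+\bar\sigma\{x_\theta\pm h(a,x_\theta)\}$ thus
have derivative at least one. So $C_{a,\psi}(\bar y)$ is an interval whose
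endpoints are the points at which these functions equal $\bar y$. The upper bound
on $h$ gives
\[
C_{a,\psi}(\bar y)\subset[\min(\mu,\bar y-\bar\sigma z_{1-a/2}),\
 \max(\mu,\bar y+\bar\sigma z_{1-a/2})],
\]
as in the appendix of \citet{yu_hoff}. By the implicit function theorem the
endpoints are smooth in $(a,\psi)$, and their first two derivatives are locally
bounded by polynomials in $|\bar y|$. Consequently
$W(a,\psi')=\E_\psi|C_{a,\psi'}(\bar Y_j)|$ is twice continuously differentiable
near $(\alpha,\psi)$. Also, in both cases of (\ref{eqn:proc}),
\begin{equation}
|C^j|\lesssim|\bar Y_j-\hat\mu|+\hat\sigma+D .
\label{eqn:width}
\end{equation}

\emph{Validity.} Fix $\bs\theta$ and $F\in\F$, and condition on the first set of
groups. If $\epsilon,\epsilon'\sim$ i.i.d.\ $F$, then
$\Pr(|\epsilon|>x)\leq2\Pr(|\epsilon-\epsilon'|>x)$ because zero is a median. By
this and exchangeability,
\begin{equation}
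\Pr(|\bar Y_j-\theta_j|>D)\leq n\Pr(|\epsilon_{1,j}|>D)
 \leq2n\Pr(|\epsilon_{1,j}-\epsilon_{2,j}|>D)\leq\frac{2n}{N+1}.
\label{eqn:fallback}
\end{equation}
This settles the case in which (a) fails, so assume (a). Then $B=\E\hat B$ has the
form (\ref{eqn:B}), where $\chi$ belongs to the distribution $H\in\F$ of
$\epsilon/\hat\sigma$, and $\gamma$ to the empirical distribution of the
$(\theta_k-\hat\mu)/\hat\sigma$ in the second set. If $|B-B_{\hat\rho}|>2\delta$ at
some point of $[-p,p]^2$, Hoeffding's inequality at that point shows that (b) has
probability at most $4e^{-N\delta^2/4}$. Adding (\ref{eqn:fallback}), the error
probability is below $\alpha$.

Otherwise Lemma \ref{lemma:stable} applies, and gives
$\E S\geq2n\|H-\Phi\|_\infty+r$. The CDF of
$\sqrt n(\bar Y_j-\theta_j)/\hat\sigma$ is uniformly within $n\|H-\Phi\|_\infty$
of $\Phi$, as is seen by replacing one summand at a time. Given data from the
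other groups for which (a)--(c) hold, $C^j$ covers $\theta_j$ exactly when this
variable lies in a certain interval of standard normal probability $1-\alpha+S$.
The conditional error probability is then at most
\[
\alpha-S+2n\|H-\Phi\|_\infty\leq\alpha-r-(S-\E S).
\]
So the overall error probability is at most
\begin{equation}
\frac{2n}{N+1}+\E\{\alpha-r-(S-\E S)\}_+
 =\alpha-r+\frac{2n}{N+1}+\E\{S-\E S-\alpha+r\}_+ .
\label{eqn:total}
\end{equation}
For $t\geq T$ we have $c_te^{\hat\rho/2}\leq1$. Thus $S$ is an average of $N$
independent terms, each of size $O(r^{-4/3})$. Since $pr^{8/3}=p^{1/9+o(1)}$,
Hoeffding's inequality gives
\begin{equation}
\Pr(|S-\E S|>x)\leq2\exp(-x^2p^{1/10}),\qquad x>0 .
\label{eqn:hoeffding}
\end{equation}
The last two terms of (\ref{eqn:total}) are therefore $o(r)$, uniformly in
$\bs\theta$, $F$ and $\hat\psi$. This proves validity for all $p$ above a
threshold depending only on $(n,\alpha)$.

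\emph{Risk.} Assume the hierarchical normal model. By normal and chi-squared tail
bounds, the event
$\mathcal E_1=\{|\hat\psi-\psi|\leq p^{-1/2}(\log p)^{3/4}\}$ has probability
$1-O(p^{-4})$, and it implies (a). Condition on a first set of groups for which
$\mathcal E_1$ holds, leaving the remaining $\theta_k$'s random. Now $B=\E\hat B$
and $B_{\hat\rho}$ belong to normal distributions at total variation distance
$O(|\hat\psi-\psi|)$, so $\sup|B-B_{\hat\rho}|=o(\delta)$. Outside an event of
probability $O(p^{-4})$, the function $\hat B-B$ has Lipschitz constant at most
$p$ and, by Hoeffding's inequality, modulus at most $\delta/2$ on a grid of mesh
$p^{-2}$ in $[-p,p]^2$. Hence (b) fails with probability $O(p^{-4})$.

In the notation of the proof of Lemma \ref{lemma:stable} we now have
$\chi(t)=\exp\{-\sigma^2t^2/(2\hat\sigma^2)\}$ and $b=0$. So
$\sup|d|\lesssim\delta$ and $Q^\circ\lesssim\delta^2r^{-1/3}=o(r^2)$. By
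(\ref{eqn:Qclose}), $\E S=O(r)$. The contribution of group $k$ to the average
$Q_{\hat\rho}(\hat B)$ is the real part of a sum of three terms. Each is a factor
of modulus one times an integral
\[
\int_T^{1/r}e^{\ii t(X_{1,k}-X_{2,k})}q(t)\,dt,\qquad|q(t)|\leq2T^{-1/3}t^{-2/3},
\]
with $q$ nonrandom. Here $\int q^2\lesssim1/T$, and $X_{1,k}-X_{2,k}$ has a bounded
density. By Plancherel's theorem each integral has second moment $O(1/T)$.
Therefore
\[
\E S^2\lesssim r^2+\frac1{pTr^2}\lesssim r .
\]
The bound (\ref{eqn:hoeffding}) still applies, and shows that (c) fails with
probability $O(p^{-4})$.

Remove the conditioning, and let $\mathcal E$ be the event that $\mathcal E_1$, (b)
and (c) all hold. It is independent of group $j$, and
$\Pr(\mathcal E^c)=O(p^{-4})$. Since $|S|\lesssim r^{-4/3}$ on $\mathcal E_1$, both
$\E[S1_{\mathcal E}]$ and $\E[S^21_{\mathcal E}]$ are $O(r)$. On $\mathcal E$,
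Taylor's theorem gives
\[
W(\alpha-S,\hat\psi)=R^*(\psi)-S\,\frac{\partial W}{\partial a}(\alpha,\psi)
 +O(S^2+\delta).
\]
(The smoothness established above holds uniformly over the range of levels allowed
by (c).) Hence $\E[\,|C^j|1_{\mathcal E}]=R^*(\psi)+O(r)$. The right side of
(\ref{eqn:width}) has second moment $O(p)$, so
$\E[\,|C^j|1_{\mathcal E^c}]=O(p^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:standard}]
As in the preceding proof, validity need only be checked when (a) holds and
$|B-B_{\hat\rho}|\leq2\delta$ on $[-p,p]^2$. We use the notation of the proof of
Lemma \ref{lemma:stable}. By (\ref{eqn:pointwise}), (\ref{eqn:esseen}) with $M=p$,
and (\ref{eqn:median}), we have $|b|\lesssim\eta^{1/2}\log p$. Since $n\geq2$,
(\ref{eqn:pointwise}) also gives
\[
|\chi^n-\chi_0^n|\leq n|\Delta|(\chi_0+|\Delta|)\lesssim\eta\quad\text{on }[0,p].
\]
By (\ref{eqn:esseen}), the CDF of $\sqrt n\{(\bar Y_j-\theta_j)/\hat\sigma-b\}$ is
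uniformly within $O(\eta\log p)$ of $\Phi$. Shifting an interval centered at zero
by $\sqrt n\,b$ changes its standard normal probability by $O(b^2)$. Including
(\ref{eqn:fallback}), the error probability is at most
$a+O(p^{-1/2}(\log p)^{7/2})\leq\alpha$. Under the normal model, $\mathcal E_1$ and
(b) hold with probability $1-O(p^{-4})$, and the width is then
$2\bar\sigma z_{1-\alpha/2}+O(p^{-1/2}(\log p)^4)$. The complementary event
contributes $O(p^{-3/2})$ to the risk, as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For distributions on $\mathbb R^2$, let $\dist$ be the $L^2$ distance between
characteristic functions with respect to the standard bivariate normal measure. It
metrizes weak convergence. If $\hat P$ is the empirical distribution of $N$
independent pairs, then $\E\dist(\hat P,\E\hat P)^2\leq1/N$. Let $P_{F,G}$ be the
distribution of $(Y_{1,k},Y_{2,k})$ under $(F,G)$. Enumerate as $A_1,A_2,\ldots$
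the finite unions of bounded open boxes in $\mathbb R^n$ with rational corners.

We first construct a valid procedure $\tilde{\bs C}$ whose risk converges to
$R^*(F,G)$. Let $\hat P$ be the empirical distribution of the pairs from the groups
other than $j$, and let
\[
\hat\F=\{F'\in\F:\dist(P_{F',G'},\hat P)<p^{-1/4}\text{ for some }G'\}.
\]
Taking $G'$ to be the empirical distribution of the other $\theta_k$'s, Markov's
inequality shows that $\hat\F$ contains the true $F$ with probability at least
$1-2p^{-1/2}$, for every $\bs\theta$. Call $A_l$ certified if $l\leq p$ and
$(F')^n(A_l)\geq1-\alpha+2p^{-1/2}$ for all $F'\in\hat\F$. (This is a closed
condition on the data, and so is measurable.) For $|\theta|\leq\log p$, choose the
first certified set that minimizes the fraction of groups $k\neq j$ with
$\bs Y_k-\theta\bs1\in A_l$. Include $\theta$ in $\tilde C^j$ if
$\bs Y_j-\theta\bs1$ lies in the chosen set, or if no set is certified. For
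$|\theta|>\log p$, include $\theta$ if $|\bar Y_j-\theta|\leq D_0$, where $D_0$ is
the largest $|Y_{1,k}-Y_{2,k}|$ among $\lceil2n/\alpha\rceil$ fixed other groups.
Validity follows in the first range from the independence of the groups, and in the
second as in (\ref{eqn:fallback}).

Let $(F,G)\in\mathcal M$. We claim that if $F_p'\in\F$ and
$P_{F_p',G_p'}\to P_{F,G}$ weakly, then $F_p'\to F$ weakly. The distributions of
$\epsilon-\epsilon'$ under $F_p'$ are tight. By the symmetrization inequality used
for (\ref{eqn:fallback}) so are the $F_p'$, and then so are the $G_p'$. Any limit
point $(F',G')$ has $F'\in\F$ and $P_{F',G'}=P_{F,G}$. The lemma of
\citet{kotlarski} states that if $\xi,\epsilon,\epsilon'$ are independent and the
characteristic function of $(\xi+\epsilon,\xi+\epsilon')$ has no zeros, then the
distribution of this pair determines those of $\xi,\epsilon,\epsilon'$ up to
location. So $F'$ is a translate of $F$. As $F$ has a unique median, $F'=F$, which
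proves the claim.

Let $\mathcal L=\{l:F^n(A_l)>1-\alpha\}$. By the claim and the portmanteau theorem,
for each $l\in\mathcal L$ and all large $p$ the set $A_l$ is certified whenever
$\dist(\hat P,P_{F,G})<p^{-1/4}$. For fixed $\theta$, the expected maximum over
$l\leq p$ of the error in the empirical fractions is $O(\{p^{-1}\log p\}^{1/2})$, by
Hoeffding's inequality. Hence, for fixed $l_0\geq\min\mathcal L$ and uniformly in
$|\theta|\leq\log p$,
\[
\Pr(\theta\in\tilde C^j)\leq\beta_{l_0}(\theta)+O(\{p^{-1}\log p\}^{1/2}),\qquad
\beta_{l_0}(\theta)=\min_{l\in\mathcal L,\ l\leq l_0}\Pr(\bs Y_j-\theta\bs1\in A_l).
\]
Each $\beta_{l_0}$ is integrable because the $A_l$ are bounded. Moreover
$\beta_{l_0}\downarrow\beta$. Indeed, both distributions in the definition of $\beta$
have densities, so any set admitted there can be enlarged slightly to make the
constraint strict, and then approximated by some $A_l$ under both. The part of
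$\tilde C^j$ outside $[-\log p,\log p]$ has expected measure tending to zero by
dominated convergence, since $\E D_0<\infty$. Letting $p\to\infty$ and then
$l_0\to\infty$ shows that the limit superior of the risk is at most $R^*(F,G)$. As
$R^*(F,G)$ is also a lower bound, the risk converges to it.

To obtain the procedure in the theorem, set aside $\lfloor p/2\rfloor$ groups other
than $j$. If the empirical distribution of their pairs is at distance less than
$p^{-1/4}$ from some (possibly degenerate) normal distribution, apply
(\ref{eqn:proc}) to the remaining groups. Otherwise apply $\tilde{\bs C}$ to them. The
choice is independent of the remaining data, so validity is preserved. Under a
hierarchical normal model, $\tilde{\bs C}$ is chosen with probability
$O(p^{-1/2})=o(r)$ and has bounded risk, so the regret is $O(r)$. For any other
$(F,G)\in\mathcal M$, Cram\'er's decomposition theorem shows that $P_{F,G}$ is not
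normal. It is then at a positive distance from the weakly closed set of normal
distributions, and (\ref{eqn:proc}) is chosen with probability $O(1/p)$. The risk of
(\ref{eqn:proc}) is $o(p)$ by (\ref{eqn:width}), because $F$ and $G$ have finite means
and hence $\E\max_{i,k}|\epsilon_{i,k}|=o(p)$. So the combined risk again converges to
$R^*(F,G)$.
\end{proof}

\end{document}
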